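# Indexability of Link Sampling for Tracking Dynamic Networks under Noisy Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider tracking ON-OFF Markov links when only a few links can be sampled at a time. He, Anandkumar and Agrawal cast this problem as a restless multi-armed bandit, proved indexability for discount factors $\beta\le 1/2$, and conjectured it for all $\beta<1$. We prove indexability for all $\beta<1$ in a wider model, where every link also emits a free signal about its current state through an arbitrary memoryless channel. The link may be positively or negatively correlated in time, its transition matrix may be redrawn at each step in an i.i.d. and observed manner, and samples may be erased independently of the state. The passive and active rewards may be any continuous convex functions of the belief whose difference (active minus passive) is concave, which includes tracking accuracy and negative entropy. For Lipschitz rewards we compute the Whittle index on a grid with an explicit error bound. We also show that the assumption on samples cannot be weakened. A sampling sensor with finitely many outputs guarantees indexability for all links, convex scores and discount factors if and only if it is an erasure channel.**

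***Index Terms*—Network sampling, side information, restless multi-armed bandits, indexability, Whittle index, Siegmund duality.**

## I. Introduction

A monitor of a large dynamic network can examine only a small fraction of the links at a time, but it is seldom blind to the others. Traffic counters, logs and alarms arrive without being requested. They are unreliable, and the role of an expensive sample is to settle what they leave in doubt.

He, Anandkumar and Agrawal [1] studied the case in which unsampled links reveal nothing. They reduced link sampling to a Restless Multi-armed Bandit (RMB) and proposed Whittle's index policy [2], which is defined only when the RMB is *indexable*. Their main theorem gives indexability for $\beta\le1/2$. A discount factor this small weighs only about two time steps, and they conjectured that the restriction is unnecessary. This leads to three questions. Does the index exist for every discount factor? Does it survive when unsampled links produce noisy evidence? What happens if the samples themselves are noisy?

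### A. Our Approach & Contributions

We keep the two-state links and the discounted criterion of [1], and we add a free signal, sample erasures and randomly varying transition probabilities. Our contributions are the following.

- *Indexability under side information (Theorem 1):* Suppose that each sample is either exact or erased, and that the rewards satisfy the convexity condition (R) of Section II. Then the RMB is indexable for every $\beta<1$ and every memoryless side channel. Wherever sampling is strictly better than waiting, its advantage falls with the subsidy at an explicit minimum rate. The conjecture of [1] is the special case with no side information, no erasures and a fixed transition matrix.

- *Index computation (Proposition 1):* For Lipschitz rewards the Whittle index is Lipschitz in the belief. A greedy procedure on a grid of spacing $1/n$ computes it with error $O(1/n)$.

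- *A converse (Theorem 2):* Every finite sampling sensor that is not an erasure channel destroys indexability for some link, convex score and discount factor. For a binary symmetric sensor with any error probability in $(0,1/2)$, this happens for every $\beta>1/2$.

Without side information, the belief of an unsampled link follows a fixed trajectory, and one can calculate when it reaches the sampling region. With side information the belief is a random process that can jump over that region in either direction, and these calculations are no longer available. We work instead with the *increments* of the expected number of samples as a function of the belief. They are propagated by a signed, doubly substochastic matrix, and one identity for this matrix handles both thresholds and both signs of correlation.

Our results have limits. They concern the existence and computation of the index, not the optimality of the index policy. Theorem 2 uses a specially built convex score, so it does not decide the case of noisy samples scored by tracking accuracy.

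### B. Related Work

The closest results are those of [1] and of Chen, Liew and Shao [3]. The latter prove indexability for binary sources with any concave belief penalty, under the average-cost criterion and with reliable samples. Chen and Liew [4] list the extension to unreliable samples as open. Two-state arms with linear rewards are indexable for all discount factors [5], [6], and collapsing bandits [7] let the action affect the transitions. In all of these models a passive arm yields no observation. Theorem 1 covers the discounted forms of the models in [1], [3], [5], with side information and erasures added.

For two-state arms with noisy observations, indexability has been proved under parameter restrictions, for example for $\beta<1/3$ in certain regimes [8]; see also [9]. Dance and Silander [10] allow noisy observations under both actions in a scalar Kalman filter, where the variance evolves deterministically. Every arm with a countable state space is indexable when $\beta<1/2$ [11, Prop. 2]. We know of no earlier result that covers all discount factors for a binary arm with an arbitrary passive observation channel.

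We use several established ideas. The threshold structure follows [1], and the properties of the filter are classical [12], [13]. Marginal work and the adaptive greedy algorithm are due to Niño-Mora [14]. Our increment matrix is a signed version of Siegmund's dual of a monotone Markov chain [15]. The converse uses potential-based reward shaping [16], with potentials taken from sequential analysis [17].

Section II sets up the model and Section III collects preliminaries. Section IV proves indexability and computes the index. Section V treats noisy samples, and Section VI concludes.

## II. Problem Formulation

*Notations:* For a function $f$ on $[0,1]$, let $\|f\|$ be its supremum norm and let
$$Cf(x):=(1-x)f(0)+xf(1)$$
be its chord. We write $\mathbf 1_A$ for the indicator of $A$ and $\mathrm{id}$ for the function $x\mapsto x$.

### A. Link Dynamics and Side Information

There are $M$ links. We describe one of them and omit its label. Its state is $S(t)\in\{0,1\}$.

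Between times $t$ and $t+1$, a *regime* $\xi$ is drawn from a finite set with probability $\rho_\xi$, independently of the past, and is announced to the monitor. The link then moves to state 1 with probability $p^\xi_{01}$ from state 0, and with probability $p^\xi_{11}$ from state 1. Finally, the monitor receives a *side signal*. Given $\xi$ and $S(t+1)=i$, this signal has density $\nu^\xi_i$ with respect to a fixed $\sigma$-finite measure, independently of everything earlier.

The transition probabilities and densities are known and otherwise arbitrary. Links may share the regime, in which case they are correlated. We assume that they are independent given the sequence of regimes.

### B. Sampling Constraints

At most $K$ links are sampled at each time. A sample reveals $S(t)$ with probability $q\in(0,1]$ and is erased otherwise, independently of everything else. Sampling does not affect the link or its side signals.

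### C. Rewards

Let $x$ be the conditional probability that $S(t)=1$ just before the sampling decision. The link earns $R^1(x)$ if sampled and $R^0(x)$ if not. Rewards are summed over links and discounted by $\beta\in[0,1)$. We assume:

**(R)** $R^0$ and $R^1$ are continuous and convex on $[0,1]$, and $R^1-R^0$ is concave.

If the belief *after* the sample is scored by a continuous convex function $r$, then $R^0=r$ and $R^1=qCr+(1-q)r$, so (R) holds. Tracking accuracy is the score $r(x)=\max(x,1-x)$. Condition (R) also holds when $R^0=R^1$ is negative entropy, as in [3], and when $R^0=0$ and $R^1=\mathrm{id}$, as in [5].

The model of [1] has one regime, $\nu_0=\nu_1$, $q=1$, and tracking accuracy as its score.

## III. Preliminaries

### A. Bayesian Filtering

Let $\mathcal T_\xi(x):=p^\xi_{01}+\lambda_\xi x$, where $\lambda_\xi:=p^\xi_{11}-p^\xi_{01}$. For a prior $z$, put $\nu^\xi_z:=(1-z)\nu^\xi_0+z\nu^\xi_1$ and
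$$B_\xi f(z):=\int \nu^\xi_z(y)\,f\!\left(\frac{z\,\nu^\xi_1(y)}{\nu^\xi_z(y)}\right)dy,$$
where the integrand is zero if $\nu^\xi_z(y)=0$. If the belief after the sampling stage is $x$, then the expectation of $f$ at the next belief is
$$\Phi f(x):=\sum_\xi\rho_\xi\,(B_\xi f)(\mathcal T_\xi(x)).\tag{1}$$
Write $\Phi=\Phi^\uparrow+\Phi^\downarrow$, where $\Phi^\uparrow$ collects the regimes with $\lambda_\xi\ge0$ and $\Phi^\downarrow$ the others. Let $\rho^\uparrow$ and $\rho^\downarrow=1-\rho^\uparrow$ be the probabilities of the two groups.

**Lemma 1:** The operators $\Phi^\uparrow,\Phi^\downarrow$ are positive, with $\Phi^\uparrow1=\rho^\uparrow$ and $\Phi^\downarrow1=\rho^\downarrow$. Moreover:

1. $\Phi$ maps continuous convex functions to continuous convex functions.
2. If $f$ is nondecreasing, then $\Phi^\uparrow f$ is nondecreasing and $\Phi^\downarrow f$ is nonincreasing.
3. $\Phi^\uparrow\mathrm{id}$ and $\Phi^\downarrow\mathrm{id}$ are affine, with slopes in $[0,\rho^\uparrow]$ and $[-\rho^\downarrow,0]$, respectively.

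*Proof:* Each $\mathcal T_\xi$ is affine with $|\lambda_\xi|\le1$. It therefore suffices to show that $B=B_\xi$ fixes affine functions and preserves continuity, convexity and monotonicity.

The first property follows by integration and the second by dominated convergence. For convex $f$, the integrand is the perspective of $f$ evaluated along an affine function of $z$, so it is convex in $z$.

For monotonicity, let $\ell:=\nu_1/(\nu_0+\nu_1)$. For every bounded nondecreasing $\chi$,
$$\int\chi(\ell)(\nu_1-\nu_0)=\int\big(\chi(\ell)-\chi(\tfrac12)\big)(\nu_1-\nu_0)\ge0 .$$
Hence the law of $\ell$ under $\nu_z$ is stochastically nondecreasing in $z$. For $0<z<1$ the posterior equals $z\ell/(z\ell+(1-z)(1-\ell))$, which is nondecreasing in both $z$ and $\ell$. So if $f$ is nondecreasing, then $Bf$ is nondecreasing on $(0,1)$. The endpoints are covered by $Bf(0)=f(0)\le Bf\le f(1)=Bf(1)$. ∎

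### B. Recap of Restless Bandits

Following [2], each link is studied alone, with a subsidy $m$ paid whenever it is not sampled. Its value function $V_m$ is the unique bounded solution of
$$V_m=\max\{m+R^0+U_m,\ \ R^1+(1-q)U_m+qCU_m\},\qquad U_m:=\beta\Phi V_m.\tag{2}$$
It is nondecreasing in $m$ and Lipschitz in $m$ with constant $1/(1-\beta)$. The *advantage* of sampling is
$$D_m:=R^1-R^0-m+q(CU_m-U_m),\tag{3}$$
and the *passive set* is $\mathcal P(m):=\{x\in[0,1]:D_m(x)\le0\}$.

**Definition 1 (Indexability):** A link is indexable if $\mathcal P(m)$ grows monotonically from $\emptyset$ to $[0,1]$ as $m$ ranges over $\mathbb R$. Its Whittle index is then $W(x):=\min\{m:x\in\mathcal P(m)\}$. The RMB is indexable if all links are.

The index policy samples the $K$ links with the largest indices.

## IV. Network Tracking under Side Information

Throughout this section we assume (R) and put
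$$\kappa:=\frac{1-\beta}{1-\beta+\beta q}\in[1-\beta,\,1].\tag{4}$$

### A. Restless Bandit on a Grid

We first replace the beliefs by the grid $\{0,1/n,\dots,1\}$. Let $\Lambda_nf$ be the piecewise linear interpolation of a grid function $f$, and let $\Phi_nf$ be the restriction of $\Phi\Lambda_nf$ to the grid. Define $\Phi_n^\uparrow$ and $\Phi_n^\downarrow$ in the same way. Interpolation is positive, fixes affine functions, and preserves monotonicity and convexity. Hence Lemma 1 holds for the grid operators.

Using $\Phi_n$ in (2)–(3) defines a finite Markov decision process, the *grid arm*. We denote its functions by $V^n_m,U^n_m,D^n_m$.

**Lemma 2:** The function $D_m$ is continuous and concave, and $D_m^n$ is concave on the grid. At every grid point,
$$|D^n_m-D_m|\le\frac{2q\beta}{1-\beta}\,\|\Lambda_nV_m-V_m\|,\tag{5}$$
and the right side tends to zero as $n\to\infty$.

*Proof:* The right side of (2) is a $\beta$-contraction in $V_m$. By (R) and Lemma 1, it preserves continuous convex functions. So $V_m$ and $U_m$ are continuous and convex, and (3) is continuous and concave. The same argument applies on the grid.

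Let $e:=\|\Lambda_nV_m-V_m\|$, which tends to zero by uniform continuity. With suprema taken over the grid,
$$\sup|V_m^n-V_m|\le\sup|U_m^n-U_m|\le\beta\big(\sup|V_m^n-V_m|+e\big).$$
Thus $\sup|U^n_m-U_m|\le\beta e/(1-\beta)$, and (5) follows from (3). ∎

In particular, the set where sampling is strictly optimal is an interval.

### B. Marginal Work of Interval Policies

In this subsection we write $j$ for the grid point $j/n$. Fix a nonempty interval $A=\{a,\dots,b\}$, and consider the policy that samples exactly on $A$. Let $\bar N(j)$ be its expected discounted number of samples from $j$. Put
$$N:=\beta\Phi_n\bar N,\qquad g:=1+q(CN-N).\tag{6}$$
The *marginal work* $g(j)$ is the net number of samples added by sampling now instead of waiting. We have
$$\bar N=N+\mathbf 1_Ag,\qquad g(0)=g(n)=1.\tag{7}$$
The following estimate is the core of the paper. It does not involve the rewards.

**Lemma 3:** For every interval $A$ and every $j\in A$, we have $g(j)\ge\kappa^2$.

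*Proof:* Let $\Delta:=N(n)-N(0)$. Exchanging the names of the two link states reflects the grid and preserves all assumptions. We may therefore assume $\Delta\ge0$.

*Step 1: the upper endpoint.* The function $h:=1/q+CN$ is nondecreasing and at least $1/q$. Also $g=q(h-N)$, and $\bar N=(1-q)N+qh$ on $A$.

Let $N^*:=\max N$. If $N^*\ge h(b)$, then $\bar N\le N^*$ everywhere. This gives $N^*\le\beta N^*$, which is impossible because $h(b)>0$. Hence $N^*<h(b)$ and
$$N^*\le\beta\big[(1-q)N^*+qh(b)\big].$$
Equivalently, $N^*\le(1-\kappa)h(b)$. It follows that
$$g(b)\ge q\kappa h(b)\ge\kappa.\tag{8}$$

*Step 2: increments.* For $k=1,\dots,n$, let $\partial f(k):=f(k)-f(k-1)$, and let $e_k$ be the indicator of $\{k,\dots,n\}$. Define the $n\times n$ matrices
$$Q^\uparrow(k,l):=\partial(\Phi_n^\uparrow e_k)(l),\qquad Q^\downarrow(k,l):=-\partial(\Phi_n^\downarrow e_k)(l),\qquad Q:=Q^\uparrow-Q^\downarrow .$$
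By part 2 of Lemma 1, $Q^\uparrow$ and $Q^\downarrow$ are nonnegative. Their row sums telescope and are at most $\rho^\uparrow$ and $\rho^\downarrow$, respectively. Since $\sum_ke_k=n\cdot\mathrm{id}$, part 3 of Lemma 1 gives the same bounds for their column sums.

Every grid function satisfies $f=f(0)+\sum_k\partial f(k)e_k$. Hence $\partial(\Phi_nf)=(\partial f)Q$, where $\partial f$ is a row vector.

Let $v:=\partial N$, $\mathcal I:=\{a+1,\dots,b\}$, and $d_k:=1-q\mathbf 1_{\mathcal I}(k)$. Equations (6)–(7) give
$$v=\beta(\partial\bar N)Q,\qquad \partial g(k)=q(\Delta/n-v_k),\tag{9}$$
$$\partial\bar N(k)=d_kv_k+\frac{q\Delta}{n}\mathbf 1_{\mathcal I}(k)+g(a)\mathbf 1_{\{k=a\}}-g(b)\mathbf 1_{\{k=b+1\}}.\tag{10}$$

*Step 3: a duality inequality.* Fix $j\in A$ and $\theta\in[0,1]$, and put $\alpha:=1-\theta$. Define the test vector
$$\psi_k:=\begin{cases}\theta,&k\notin\mathcal I,\\ \alpha,&a<k\le j,\\ 0,&j<k\le b.\end{cases}$$
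Let the column vectors $w,z$ solve
$$w=\beta Qz,\qquad z_k=q\psi_k+d_kw_k.\tag{11}$$
The absolute row sums of $Q$ are at most 1. So the solution exists, is unique, and is continuous in $\theta$. Set $w_0=w_{n+1}=0$.

By (9) and (11), $v\cdot z=\partial\bar N\cdot w$. Substituting (10) and cancelling $\sum_kd_kv_kw_k$, we obtain
$$q\,v\cdot\psi=\frac{q\Delta}{n}\sum_{k\in\mathcal I}w_k+g(a)w_a-g(b)w_{b+1}.$$
On the other hand, (9) and $g(0)=g(n)$ give
$$q\,v\cdot\psi=\frac{q\Delta}{n}\sum_k\psi_k-\theta\big(g(a)-g(b)\big)-\alpha\big(g(j)-g(a)\big).$$
Equating the two expressions yields
$$\alpha g(j)+(\theta-\alpha+w_a)\,g(a)-(\theta+w_{b+1})\,g(b)=\frac{q\Delta}{n}\Big(\sum_k\psi_k-\sum_{k\in\mathcal I}w_k\Big).\tag{12}$$

The absolute column sums of $Q$ are at most 1, so
$$\sum_{k=1}^n|w_k|\le\sum_{k=1}^n|z_k|\le q\sum_k\psi_k+\sum_{k=1}^n|w_k|-q\sum_{k\in\mathcal I}|w_k|.$$
Thus $\sum_{\mathcal I}|w_k|\le\sum_k\psi_k$, and the right side of (12) is nonnegative.

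*Step 4: the range of $w$.* Let $w^+:=\max(0,\max_kw_k)$ and $w^-:=\max(0,-\min_kw_k)$. Each $z_k$ equals one of
$$q\theta+w_k,\qquad q\alpha+(1-q)w_k,\qquad (1-q)w_k .$$
Therefore $-Z^-\le z_k\le Z^+$, where
$$Z^+:=w^++q\max(\theta,\alpha-w^+)\ge0,\qquad Z^-:=w^--q\min(\theta,w^-)\ge0 .$$
The row sum bounds give
$$w^+\le\beta(\rho^\uparrow Z^++\rho^\downarrow Z^-),\qquad w^-\le\beta(\rho^\uparrow Z^-+\rho^\downarrow Z^+).$$
Adding these, we find
$$(1-\beta)(w^++w^-)\le\beta q\big[\max(\theta,\alpha-w^+)-\min(\theta,w^-)\big].\tag{13}$$

*Step 5: choosing $\theta$.* We choose $\theta$ so that $g(a)$ disappears from (12). At $\theta=0$, (13) forces $w^+<1$, so $\theta-\alpha+w_a<0$. At $\theta=1$, (13) forces $w^-<1$, so $\theta-\alpha+w_a>0$. Hence some $\theta\in(0,1)$ satisfies $\alpha=\theta+w_a$.

For this $\theta$ we have $\alpha\le\theta+w^+$, and (13) becomes
$$(1-\beta)(w^++w^-)\le\beta q\big[\theta-\min(\theta,w^-)\big].$$
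Since $\theta>0$, this forces $w^-<\theta$. It then gives
$$\alpha\le\theta+w^+=(\theta-w^-)+(w^++w^-)\le\frac{\theta-w^-}{\kappa}\le\frac{\theta+w_{b+1}}{\kappa}.$$
Now (12) and (8) imply
$$\alpha g(j)\ge(\theta+w_{b+1})g(b)\ge\kappa^2\alpha .$$
Dividing by $\alpha>0$ completes the proof. ∎

### C. Indexability of the RMB

**Theorem 1:** In the model of Section II, assume (R), and let $\beta\in[0,1)$ and $q\in(0,1]$. For every choice of regimes and side channels, the RMB for link sampling is indexable. Moreover, for all $m<m'$ and $x\in[0,1]$,
$$D_{m'}(x)>0\quad\Longrightarrow\quad D_m(x)\ge D_{m'}(x)+\kappa^2(m'-m).\tag{14}$$
Implication (14) also holds for every grid arm.

*Proof:* We begin with a grid arm. At each state, $V^n_m$ is the maximum of finitely many affine functions of $m$, one for each stationary deterministic policy. So $D^n_m$ is continuous and piecewise affine in $m$. Removing finitely many subsidies leaves open intervals on which every coordinate of $D_m^n$ is affine and has constant sign.

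On such an interval, the set $A=\{D^n_m>0\}$ is constant, and it is a grid interval by Lemma 2. Sampling exactly on $A$ is optimal. If $A$ is nonempty, the derivative of $V^n_m$ in $m$ is the discounted passive time $1/(1-\beta)-\bar N$. By (3) and (6), the derivative of $D^n_m$ is then $-g$.

By Lemma 3, each coordinate of $D^n_m$ therefore has slope at most $-\kappa^2$ wherever it is positive, apart from finitely many subsidies. If the coordinate is positive at $m'$, it stays positive and grows at rate at least $\kappa^2$ as the subsidy is lowered. This proves (14) on the grid.

Now suppose $D_{m'}(x)>0$, and take grid points $x_n\to x$. By Lemma 2, $D^n_{m'}(x_n)\to D_{m'}(x)$ and $D^n_m(x_n)\to D_m(x)$. The grid inequality applies for all large $n$, and (14) follows in the limit.

By (14), $\mathcal P(m)\subseteq\mathcal P(m')$. Convexity of $U_m$ gives $D_m\ge R^1-R^0-m$, so $\mathcal P(m)$ is empty for $m<\min(R^1-R^0)$. Finally, (14) shows that $\mathcal P(m)=[0,1]$ for $m>\|D_0\|/\kappa^2$. ∎

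*Remarks:* In the model of [1] we have $\kappa=1-\beta$, and Theorem 1 removes the restriction $\beta\le1/2$ from [1, Theorem 1]. In general, the sets $\{W>m\}=\{D_m>0\}$ are nested intervals. Thus the two sampling thresholds move toward each other as the subsidy grows. The index also dominates the myopic index $R^1-R^0$.

### D. Computation of Whittle's Index

Under side information, the closed-form hitting times used in [1] are not available. Theorem 1 lets us use the grid arm instead. Denote its index by $W_n$.

For the policy that samples on an interval $A$, the value is affine in $m$. Substituting this value into (3) gives an expression $c_A-mg_A$, where $g_A$ is the marginal work (6). Both vectors are found by solving linear systems of size $n+1$. The adaptive greedy algorithm [14] then needs to examine only two candidates in each round.

> **Algorithm 1** Whittle Index on a Grid
>
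> **Require:** The matrix $\Phi_n$, rewards $R^0,R^1$, and parameters $q,\beta$.
>
> **Ensure:** The index $W_n$ at all grid points.
>
> 1. $A\leftarrow$ the whole grid
> 2. **while** $A\ne\emptyset$ **do**
> 3. &emsp;compute $c_A$ and $g_A$
> 4. &emsp;$j\leftarrow$ an endpoint of $A$ with the smaller ratio $c_A(j)/g_A(j)$
> 5. &emsp;$W_n(j)\leftarrow c_A(j)/g_A(j)$ and $A\leftarrow A\setminus\{j\}$

**Proposition 1:** Under the assumptions of Theorem 1, Algorithm 1 returns $W_n$. If $R^0$ and $R^1$ are also $L$-Lipschitz, then $W$ is $2L/\kappa^3$-Lipschitz, and at every grid point
$$|W_n-W|\le\frac{q\beta L}{\kappa^2(1-\beta)^2\,n}.\tag{15}$$

*Proof:* Let $m_1:=\min_AW_n$, and assume inductively that every removed point has index at most $m_1$. Then $D^n_{m_1}\ge0$ on $A$ and $D^n_{m_1}\le0$ elsewhere. So sampling on $A$ is optimal at $m_1$, and $D^n_{m_1}=c_A-m_1g_A$.

This function is concave and has minimum 0 on $A$, so it vanishes at an endpoint. Since $g_A>0$ on $A$, line 4 selects such an endpoint. Its ratio and its index both equal $m_1$, which completes the induction.

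If $f$ is $L'$-Lipschitz, then $L'\,\mathrm{id}\pm f$ are nondecreasing. Parts 2 and 3 of Lemma 1 then show that $\Phi f$ is $L'$-Lipschitz. By value iteration, $V_m$ is $L/(1-\beta)$-Lipschitz in $x$. Consequently $D_m$ is $2L/\kappa$-Lipschitz, and the right side of (5) is at most $q\beta L/((1-\beta)^2n)$.

Suppose $W(x)>W(x')$, and take $m=W(x')$. Then $D_m(x')\le0$, while (14) gives $D_m(x)\ge\kappa^2(W(x)-W(x'))$. This proves the Lipschitz bound. The same comparison between $D_m$ and $D^n_m$, in either order, proves (15). ∎

## V. Network Tracking under Noisy Sampling

We now move the noise from the free signal to the sample. There is one regime, with belief update $\mathcal T(x)=p_{01}+\lambda x$, and there is no side information. A sample passes through a *sensor*, which produces an output $y$ from a finite set with probability $\sigma_i(y)$ in state $i$. We discard outputs that are impossible in both states.

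### A. Sensors

We call an output:

- *uninformative* if $\sigma_0(y)=\sigma_1(y)$;
- *conclusive for state $i$* if $\sigma_{1-i}(y)=0$;
- *ambiguous* otherwise.

Let $q$ be the probability of an informative output, which is the same in both states. An *erasure sensor* is one with no ambiguous output.

Let $\phi_y(x)$ be the posterior after output $y$. For conclusive $y$ we take $\phi_y$ to be the constant 0 or 1. Otherwise $\phi_y$ is an increasing Möbius bijection of $[0,1]$, and it is the identity exactly when $y$ is uninformative. Put
$$\mathcal Sf(x):=\sum_y\big((1-x)\sigma_0(y)+x\sigma_1(y)\big)f(\phi_y(x)).$$
When the belief after sampling is scored by $r$, the single-link equations are
$$G_m=r+\beta V_m\circ\mathcal T,\qquad V_m=\max(m+G_m,\ \mathcal SG_m),\qquad D_m=\mathcal SG_m-G_m-m.\tag{16}$$

### B. Reduction to Arbitrary Scores

An ambiguous output lets a convex score imitate an arbitrary one. Fix $0<\eta<1/3$, and let $I:=[\eta/2,\,1-\eta]$.

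**Lemma 4:** Suppose the sensor has an ambiguous output. There is $\lambda_0>0$ such that the following holds whenever $p_{01},p_{11}\in I$ and $|\lambda|<\lambda_0$. For every polynomial $f$, there are $\varepsilon>0$ and a continuous convex score $r$ with
$$D^{\,r}_{1+\varepsilon\mu}(x)=\varepsilon D^{\,f}_\mu(x)\qquad\text{for all }x\in I,\ \mu\in\mathbb R.\tag{17}$$
Here the superscript names the score used in (16).

*Proof:* We first construct a function $H$ with $\mathcal SH-H=1$ on $(0,1)$. Write $x_1=x$ and $x_0=1-x$. Let $c_i$ be the probability, in state $i$, of an output conclusive for $i$.

If $c_i>0$, set $H_i:=\mathbf 1_{\{x=i\}}/c_i$. If $c_i=0$, the divergence $\mathrm{KL}(\sigma_i\|\sigma_{1-i})$ is finite and positive. In that case set
$$H_i(x):=\frac{x_i\log(x_i/x_{1-i})}{\mathrm{KL}(\sigma_i\|\sigma_{1-i})}\quad(0<x<1),\qquad H_i(0)=H_i(1)=0 .$$
In both cases, substitution gives $\mathcal SH_i-H_i=x_i$ on $(0,1)$. If $c_0c_1=0$, take $H:=H_0+H_1$.

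If $c_0,c_1>0$, consider $\sum_y\sigma_1(y)^\gamma\sigma_0(y)^{1-\gamma}$, summed over the nonconclusive outputs. It is below 1 at $\gamma=0$ and $\gamma=1$. It is unbounded in $\gamma$, because some output is ambiguous. So it equals 1 for some $\gamma\notin[0,1]$. Let $H_2:=x_1^\gamma x_0^{1-\gamma}$ on $(0,1)$, with value 0 at the endpoints. Then $\mathcal SH_2=H_2$ on $(0,1)$, and we take $H:=H_0+H_1+\delta H_2$ with $\delta>0$.

Let $J\subset(0,1)$ be a compact interval containing $I$ and all $\phi_y(I)$ with $y$ nonconclusive. Let $\Omega:=J\cup\{i:c_i>0\}$. The function $H$ has two properties:

- Its second derivative is positive on $J$.
- At each $i$ with $c_i>0$, its value lies strictly above all its tangent lines at points of $J$.

The first follows by differentiation. For the second, if only $c_i$ is positive, then $H$ is convex on $(0,1)$ with limit 0 at $i$, whereas $H(i)=1/c_i$. If both are positive, take $\delta$ small.

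The first two derivatives of $H\circ\mathcal T$ are $O(|\lambda|)$, uniformly on $[0,1]$. Hence, for small $|\lambda|$ and then small $\varepsilon$, the function
$$r:=H-\beta H\circ\mathcal T+\varepsilon f\quad\text{on }\Omega$$
has the same two properties. Extend $r$ from $J$ by a line segment to each endpoint in $\Omega$, and by the tangent line toward any other endpoint. The extension is continuous and convex on $[0,1]$.

From a belief in $I$, the belief after sampling lies in $\Omega$, and the next belief lies in $I$. So (16) restricts to a contraction on $I$. For $m=1+\varepsilon\mu$, this restriction is solved by
$$V^r_m=H+\frac1{1-\beta}+\varepsilon V^f_\mu\ \text{ on }I,\qquad G^r_m=H+\frac\beta{1-\beta}+\varepsilon G^f_\mu\ \text{ on }\Omega .$$
Equation (17) follows. ∎

### C. Failure of Indexability

**Theorem 2:** Suppose that a finite sensor has an ambiguous output and that $1/(1+q)<\beta<1$. Then there are $0<p_{01}<p_{11}<1$ and a continuous convex score for which the link is not indexable.

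Consequently, a finite sensor gives indexability for all links, all continuous convex scores and all $\beta\in[0,1)$ if and only if it is an erasure sensor.

*Proof:* We construct a belief $x^*$ from which waiting leads to a long run of samples, whereas an informative sample usually leads to a long rest. Since $\beta q/(1-\beta)>1$, we can fix a large $n$ and a small $\eta\in(0,1/3)$ such that
$$\beta\Big[q\Sigma-\frac{\beta^n+\eta}{1-\beta}\Big]>1,\qquad \Sigma:=\sum_{k=0}^{n-1}\big(\beta(1-2\eta)\big)^k.\tag{18}$$
We choose $(x^*,p_{01},p_{11})$ from the open set given by
$$x^*\in(\eta/2,\eta),\qquad p_{01},p_{11}\in(1-2\eta,1-\eta),\qquad 0<\lambda<\lambda_0 .$$

*Step 1: two disjoint sets of beliefs.* Let $\mathcal X_1$ consist of the beliefs reached from $\mathcal T(x^*)$ by at most $n-1$ maps $\mathcal T\phi_y$, with no $y$ conclusive for state 0. Let $\mathcal X_0$ consist of the beliefs $\mathcal T^k\phi_y(x^*)$, where $1\le k\le n$ and $y$ is informative but not conclusive for state 1. All these beliefs lie in $(1-2\eta,1-\eta)$, so they differ from $x^*$.

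Each of them is a rational function of $(x^*,p_{01},p_{11})$ that is continuous on $[0,1]^3$. We claim that no function of the first kind is identical to one of the second kind.

Take $p_{01}=0$, $p_{11}=1$ and $0<x^*<1$. A function of the first kind equals 1 if it involves a conclusive output, and a function of the second kind equals 0 if it does. All the others lie in $(0,1)$. So an identity could only have the form $\mathcal T^k\phi_y=\omega$, with $y$ ambiguous. Here $\omega$ is a composition of copies of $\mathcal T$ and ambiguous maps $\phi_{y'}$, and each $\phi_{y'}$ has a $\mathcal T$ immediately to its right.

Cancel the common leading copies of $\mathcal T$. This is valid for $\lambda\ne0$, and hence for all parameters by continuity. We obtain $\mathcal T^i\phi_y=\omega'$, where either $i=0$ or $\omega'$ does not begin with $\mathcal T$. Now take $\mathcal T$ to be a constant $p\in(0,1)$.

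- If $i=0$, then $\omega'$ is constant or the identity, and $\phi_y$ is neither.
- If $i>0$, the left side is $p$, while $\omega'$ is the identity or a constant $\phi_{y'}(p)\ne p$.

This proves the claim. A nonzero rational function vanishes only on a null set, so we can choose the parameters with $\mathcal X_0\cap\mathcal X_1=\emptyset$.

*Step 2: a score that prescribes the policy.* There is a continuous $G$ such that $\mathcal SG-G$ equals $1$ on $\mathcal X_1$, equals $-1$ on $\mathcal X_0$, and equals $0$ at $x^*$.

To see this, suppose that some ambiguous output has $\sigma_1>\sigma_0$; otherwise reverse the order below. Let $y^*$ be an ambiguous output with the largest ratio $\sigma_1/\sigma_0$. Treat the finitely many prescribed points $x$ in increasing order. The point $\phi_{y^*}(x)$ exceeds every other point of $(0,1)$ that occurs in the current equation or an earlier one. Its value can therefore be chosen to satisfy the current equation. Linear interpolation then gives $G$.

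Set $f:=G-\beta\max(G,\mathcal SG)\circ\mathcal T$. With this continuous score, (16) gives $D^f_0=\mathcal SG-G$.

*Step 3: reversal of the optimal action.* For small $\mu\ne0$, the advantage $D^f_\mu$ is still positive on $\mathcal X_1$ and negative on $\mathcal X_0$. Define
$$N:=\frac1{1-\beta}-\frac{V^f_\mu-V^f_0}{\mu},$$
which takes values in $[0,1/(1-\beta)]$. By (16),
$$N=1+\beta\mathcal S(N\circ\mathcal T)\ \text{ on }\mathcal X_1,\qquad N=\beta N\circ\mathcal T\ \text{ on }\mathcal X_0 .$$

On $\mathcal X_1$, an output conclusive for state 0 has probability at most $2\eta$. Hence $N(\mathcal T(x^*))\ge\Sigma$. Next, $N(\mathcal T\phi_y(x^*))\le\beta^n/(1-\beta)$ for every informative $y$ that is not conclusive for state 1. At $x^*$, the outputs conclusive for state 1 have total probability at most $\eta$.

Uninformative outputs contribute nothing to the difference below. Using $D^f_0(x^*)=0$ and (18), we get
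$$\frac{D^f_\mu(x^*)}{\mu}=-1+\beta\big[N(\mathcal T(x^*))-\mathcal S(N\circ\mathcal T)(x^*)\big]\ge-1+\beta\Big[q\Sigma-\frac{\beta^n+\eta}{1-\beta}\Big]>0 .$$
So for a small $\mu>0$,
$$D^f_{-\mu}(x^*)<0<D^f_\mu(x^*).$$

The advantage depends continuously on the score in the supremum norm. Both strict inequalities therefore persist when $f$ is replaced by a close polynomial. Lemma 4 then gives a continuous convex score for which $x^*$ is passive at subsidy $1-\varepsilon\mu$ and strictly active at the larger subsidy $1+\varepsilon\mu$. This link is not indexable.

For the last assertion of the theorem, an erasure sensor with $q>0$ is covered by Theorem 1. If $q=0$, then $D_m=-m$, and the link is trivially indexable. ∎

*Remarks:* If every output is informative, then $q=1$, and Theorem 2 applies to all $\beta>1/2$. This includes a binary symmetric sensor with arbitrarily small positive error probability. For such sensors, the general guarantee for $\beta<1/2$ in [11] cannot be extended past $1/2$.

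The violation occurs at an initial belief outside the range of $\mathcal T$. Definition 1 includes such beliefs, as does the definition in [1].

## VI. Conclusion

For two-state links with exact or erased samples and rewards satisfying (R), the Whittle index exists for every discount factor below one. This holds under any memoryless side channel and any observed i.i.d. variation of the transition matrix over finitely many regimes. It contains the conjecture of He, Anandkumar and Agrawal, and for Lipschitz rewards the index can be computed with a guaranteed error. Noise in the free observations never destroys indexability in this model, whereas any ambiguous output of the sampling sensor can.

Two questions remain open here. The first is whether noisy samples preserve indexability for the particular score $\max(x,1-x)$. The second is whether the result extends to the average-reward criterion under side information, since our constant $\kappa$ vanishes as $\beta\to1$.
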